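# Polynomially solvable personnel rostering without network flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smet, Brucker, De Causmaecker, and Vanden Berghe (2016) showed that a minimum cost roster can be found in polynomial time under ranged demand, domain constraints, an exact number of days worked per employee, and ranges on the days worked within pairwise disjoint sets of days. Existing proofs invoke the theory of minimum cost flows or of totally unimodular matrices. The present paper gives a short proof of the full theorem which requires neither. Once days-off are counted instead of days worked, a roster can be described by a permutation of the columns of one square matrix. A cheapest permutation is found by a classical induction, which is proved in full. The contribution is a simpler proof, and no improvement in running time is claimed.

*Keywords:* Personnel rostering, Polynomial time algorithms, Assignment, Permutations

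## 1. Introduction

Small changes to the constraints of a rostering problem can decide whether it is tractable. Following Brucker, Qu, and Burke (2011), Smet et al. (2016) identified several tractable cases. Their most general result, Theorem 5, covers multiple shifts, ranged demand, assignment costs, domain constraints, an exact number of days worked, and ranges on pairwise disjoint sets of days. Their Theorem 3 is the case without such sets.

Two routes to this result are known. The original proof builds a network with shift, work, compatibility and employee nodes. It then cites the theorem that an integral minimum cost flow with lower and upper arc bounds can be found in polynomial time. Even for small capacities, the textbook proof of that theorem involves removing the lower bounds, residual networks, flow decomposition, an optimality condition and repeated shortest path computations (Ahuja, Magnanti, & Orlin, 1993).

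The second route observes that the constraints form two laminar families, so that their matrix is totally unimodular (Edmonds, 1970). The proof is completed either by the integrality theorem of Hoffman and Kruskal (1956) and linear programming, or by returning to flows (see Borsik, Frank, Madarasi, & Takács, 2025, Section 3.1). Li, Smet, and De Causmaecker (n.d.) use total unimodularity for staff scheduling with more general hierarchical constraints, which are not considered here.

The present paper replaces these theories by the fact that a permutation is a product of disjoint cycles. The key observation is that a worked shift counts towards two ranges, one for the demand and one for the employee's set of days. If the second range is restated in terms of days-off, every entry of the roster counts towards exactly one range. The problem can then be written down directly as an assignment problem. Table 1 compares the three proofs.

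**Table 1.** Proofs of Theorem 5 of Smet et al. (2016).

| Proof | Model | Results used without proof |
|---|---|---|
| Smet et al. (2016) | Four-layer network with source, sink and two-sided arc bounds | Integrality and polynomial solvability of minimum cost flows |
| Laminar families | Linear relaxation | Theorems of Edmonds and of Hoffman and Kruskal, polynomial time linear programming |
| This paper | One square matrix | Cycle decomposition of a permutation |

The individual devices are not new. Treating a day-off as an extra shift is common modelling practice, and Nießen and Paschmanns (2024) also exchange bounds on days worked for bounds on days-off. Expressing capacities by copies and absorbing the surplus with dummies goes back at least to Tutte (1954). Santhini, Ravi, and Nasre (2026) give a recent use of dummies for lower quotas. Constantino et al. (2014) construct rosters heuristically with one assignment problem per day. The algorithm in Lemma 3 follows the method of Hoffman and Markowitz (1963), with the recursion of Bellman (1958). What is added here is their combination into one exact matrix for the whole scheduling period, and the resulting elementary proof.

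Section 2 states the problem and Section 3 contains the entire proof. Section 4 recovers two further theorems of Smet et al. (2016), and Section 5 concludes.

## 2. The personnel rostering problem

Let $E=\{1,\dots,e\}$, $T=\{1,\dots,t\}$ and $S=\{1,\dots,s\}$ be non-empty sets of employees, days and shifts. A pair $(i,j)\in E\times T$ is a *cell* of the roster. Its *domain* $\bar S_{ij}\subseteq S$ lists the shifts which employee $i$ may work on day $j$. Each employee $i$ has a family $\bar D_i$ of pairwise disjoint subsets of $T$, called *day sets*. All numerical data are integers, and the costs $c_{ijk}$ may have either sign.

With $x_{ijk}=1$ meaning that employee $i$ works shift $k$ on day $j$, problem $\mathcal P$ reads as follows.

$$\mathcal P:\quad \min \sum_{i\in E}\sum_{j\in T}\sum_{k\in S}c_{ijk}x_{ijk} \tag{1}$$

$$\text{s.t.}\quad \sum_{k\in S}x_{ijk}\le 1 \qquad \forall\, i\in E,\ j\in T \tag{2}$$

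$$x_{ijk}\in\{0,1\},\quad x_{ijk}=0 \text{ if } k\notin\bar S_{ij} \qquad \forall\, i\in E,\ j\in T,\ k\in S \tag{3}$$

$$d^l_{jk}\le\sum_{i\in E}x_{ijk}\le d^u_{jk} \qquad \forall\, j\in T,\ k\in S \tag{4}$$

$$m^l_{iF}\le\sum_{j\in F}\sum_{k\in S}x_{ijk}\le m^u_{iF} \qquad \forall\, i\in E,\ F\in\bar D_i \tag{5}$$

$$\sum_{j\in T}\sum_{k\in S}x_{ijk}=a_i \qquad \forall\, i\in E \tag{6}$$

Constraints (2) and (3) give each cell either one shift from its domain or a day-off. Constraints (4) express the demand, constraints (5) bound the days worked in each day set, and constraints (6) fix each employee's total. This is problem $\mathcal P_4$ of Smet et al. (2016). It is their problem $\mathcal P_2$ when every $\bar D_i$ is empty.

Two conventions are adopted without loss of generality. First, every day lies in exactly one set of $\bar D_i$, since the uncovered days can be added as one set $F$ with range $[0,|F|]$. Second,

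$$0\le d^l_{jk}\le d^u_{jk}\le e,\qquad 0\le m^l_{iF}\le m^u_{iF}\le |F|,\qquad 0\le a_i\le t.$$

Indeed, each requirement can be intersected with $[0,e]$, $[0,|F|]$ or $[0,t]$, respectively, and an empty intersection means that the instance is infeasible.

## 3. Constraints on disjoint sets of days

This section writes problem $\mathcal P$ as an *assignment problem*, which asks for a one-to-one pairing of the rows and columns of a square matrix with the least sum of entries. It then solves that problem.

### 3.1. A roster as an assignment

Each cell $(i,j)$ receives one *label*. Its *permitted* labels are

- the shift labels $(j,k)$ with $k\in\bar S_{ij}$, at cost $c_{ijk}$;
- the day-off label $(i,F)$ with $j\in F\in\bar D_i$, at cost $0$.

Choosing a permitted label for every cell is the same as choosing a solution of (2) and (3), and the costs agree. Table 2 gives each label $b$ a range $[l_b,u_b]$, and divides the labels into groups $g=0,1,\dots,e$ with required totals $r_g$. These totals add up to $et$, the number of cells.

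**Table 2.** Labels, ranges and groups.

| Group $g$ | Labels $b$ | $l_b$ | $u_b$ | $r_g$ |
|---|---|---|---|---|
| $0$ | $(j,k)\in T\times S$ | $d^l_{jk}$ | $d^u_{jk}$ | $\sum_{i\in E}a_i$ |
| $i\in E$ | $(i,F)$ with $F\in\bar D_i$ | $\lvert F\rvert-m^u_{iF}$ | $\lvert F\rvert-m^l_{iF}$ | $t-a_i$ |

A roster is feasible if and only if

**(A)** each label $b$ is used between $l_b$ and $u_b$ times, and

**(B)** the labels of each group $g$ are used $r_g$ times in total.

Condition (A) restates (4) and (5). Condition (B) for $g\in E$ restates (6), and it implies (B) for $g=0$ because the totals add up to $et$.

Now make $u_b$ *cards* bearing label $b$, of which $l_b$ are *compulsory* and the others are *optional*. Let $U_g$ be the number of cards in group $g$. If $U_g<r_g$ for some $g$, then (A) and (B) conflict and the instance is infeasible. Otherwise, give each group $g$ exactly $U_g-r_g$ *bins*, each of which will hold one discarded card.

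The matrix $W$ has a row for each cell and each bin, and a column for each card. Its entries are as follows.

- A cell may take a card with a permitted label, at the cost of that label.
- A bin may take an optional card of its own group, at cost $0$.
- Every other pair is *forbidden* and costs $2C+1$, where $C=\sum_{i,j,k}|c_{ijk}|$.

**Lemma 1.** *The matrix $W$ is square, of order $N\le et(s+1)$.*

**Proof.** There are $et+\sum_g(U_g-r_g)=\sum_gU_g$ rows, which is the number of cards. Group $0$ has at most $ets$ cards, and each other group has at most $t$. □

**Lemma 2.** *An assignment for $W$ without forbidden pairs yields a feasible roster of the same cost, and conversely.*

**Proof.** Given such an assignment, label each cell by its card. Of the $u_b$ cards with label $b$, the $l_b$ compulsory ones cannot be in bins, so (A) holds. The bins hold exactly $U_g-r_g$ cards of group $g$, so (B) holds.

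Given a feasible roster, hand each cell a card with its label, using compulsory cards first. By (A), there are enough cards and only optional ones remain. By (B), exactly $U_g-r_g$ cards of group $g$ remain, one for each of its bins. In both directions the bins cost nothing. □

As an example, consider an employee who works four days in a week, with at most one of them in the weekend. This employee's group consists of five optional cards for a weekday off and two cards for a weekend day off, one of which is compulsory. Four cards go into bins. The three which remain give either one or two days off in the weekend, as required.

### 3.2. Finding a cheapest assignment

A reader who accepts that the assignment problem is polynomially solvable may proceed to Theorem 1. The following proof, by the method of Hoffman and Markowitz (1963), makes the argument self-contained.

**Lemma 3.** *For an $N\times N$ integer matrix $(w_{pq})$, a permutation $\pi$ minimising $\sum_p w_{p,\pi(p)}$ can be found in polynomial time, with $O(N^4)$ arithmetic operations and comparisons.*

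**Proof.** For $n=1,\dots,N$ in turn, the first $n$ columns are reordered so that the identity is optimal for the leading $n\times n$ submatrix. Suppose that this holds for $n-1$, which is vacuous when $n=1$.

For $p,q\le n$, give the arc from $p$ to $q$ the length $\lambda_{pq}=w_{pq}-w_{pp}$. The cost of a permutation of $\{1,\dots,n\}$ is the cost of the identity plus the lengths of its cycles, where a fixed point is a cycle of length zero. A cycle avoiding $n$ has non-negative length, since otherwise it would improve on the identity for $n-1$. Hence a shortest cycle through $n$, with all other points fixed, is an optimal permutation. Reordering the columns accordingly completes the step.

To find this cycle, compute for all $q\le n$

$$f_1(q)=\lambda_{nq},\qquad f_{h+1}(q)=\min_{p<n}\,\bigl(f_h(p)+\lambda_{pq}\bigr)\quad(1\le h<n).$$

Then $f_h(q)$ is the least length of a walk with $h$ arcs from $n$ to $q$ which does not visit $n$ in between. Trace back a walk attaining $\min_{h\le n}f_h(n)$. It is no longer than any cycle through $n$. While it contains a cycle avoiding $n$, cut that cycle out, which does not increase the length. What remains is a shortest cycle through $n$.

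Each of the $N$ steps takes $O(N^3)$ operations, and no computed length exceeds $2N\max_{p,q}|w_{pq}|$ in absolute value. □

The three lemmas give the main result.

**Theorem 1** (Smet et al., 2016, Theorems 3 and 5). *If the sets in each $\bar D_i$ are pairwise disjoint, then in polynomial time one can find an optimal solution for problem $\mathcal P$ or establish that it is infeasible.*

**Proof.** By Lemmas 1 and 3, a cheapest assignment for $W$ is found in polynomial time. In any assignment, the pairs which are not forbidden contribute between $-C$ and $C$, because each $c_{ijk}$ is incurred at most once. An assignment thus costs at most $C$ if it has no forbidden pair, and at least $C+1$ otherwise. By Lemma 2, the cheapest assignment gives an optimal roster if it has no forbidden pair, and the instance is infeasible if it has one. □

## 4. Other counter constraints

This section derives Theorems 4 and 2 of Smet et al. (2016), again without networks. Neither is needed for Theorem 1.

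### 4.1. Multiple shifts, varying demand (range), number of days worked (range), optimise preferences

Let $\mathcal P'$ be problem $\mathcal P$ with constraints (6) replaced by the requirement that employee $i$ works between $a_i^l$ and $a_i^u$ days. As before, it may be assumed that $0\le a_i^l\le a_i^u\le t$.

**Corollary 1.** *Problem $\mathcal P'$ with pairwise disjoint day sets is polynomially solvable.*

**Proof.** Append $t$ artificial days which belong to none of the given day sets, and on which every shift has cost $0$ and demand range $[0,e]$. Give employee $i$ the domain $S$ on $a_i^u-a_i^l$ of these days and an empty domain on the others. Require exactly $a_i^u$ days worked in total.

Each employee can work any number of artificial days from $0$ to $a_i^u-a_i^l$, independently of the others. Deleting the artificial days from the feasible rosters therefore gives exactly the feasible rosters of $\mathcal P'$, at unchanged cost. Theorem 1 applies to the extended instance. □

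With zero costs and no day sets, this is Theorem 4 of Smet et al. (2016), in which the counters per shift type are relaxed to a range on the number of days worked.

### 4.2. Single shift, varying demand (minimum), number of days worked (exact), minimise workforce

Suppose that every employee is available on all days and works exactly $a$ of them, with $1\le a\le t$. Day $j$ requires at least $d_j\ge0$ employees. The construction below is the familiar wrap-around rule (McNaughton, 1959), which Nießen and Paschmanns (2024, Algorithm 1) also use for day-off rosters.

**Theorem 2** (Smet et al., 2016, Theorem 2). *Under these assumptions, the least feasible number of employees is*

$$e=\max\Bigl(\Bigl\lceil \tfrac1a\sum_{j\in T}d_j\Bigr\rceil,\ d_1,\dots,d_t\Bigr).$$

**Proof.** Fewer employees would miss either the total demand or the demand of some day. Since $d_j\le e$ and $\sum_jd_j\le ea\le et$, the demands can be raised to integers $d'_j\le e$ with sum $ea$. List the days in order, writing day $j$ exactly $d'_j$ times, and deal this list cyclically to the $e$ employees. Each employee receives $a$ entries. These are distinct days, because the copies of a day are consecutive and number at most $e$. □

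## 5. Conclusions and future research

The present paper proved the main theorem of Smet et al. (2016), under its original assumptions, from one matrix and the cycle decomposition of a permutation. Counting days-off makes each cell contribute to a single range, after which the same cards and bins enforce the demand, the day sets and the contractual totals. No fractional solution occurs, so integrality needs no separate argument, and one computation settles both feasibility and optimality.

The resulting bound of $O((ets)^4)$ operations favours brevity over speed, and flow algorithms remain the natural choice for computation. Future research could examine whether the many identical rows and columns of $W$ allow a faster algorithm with an equally short proof.

## References

Ahuja, R. K., Magnanti, T. L., & Orlin, J. B. (1993). *Network flows: Theory, algorithms, and applications*. Prentice Hall.

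Bellman, R. (1958). On a routing problem. *Quarterly of Applied Mathematics, 16*(1), 87–90.

Borsik, N. A., Frank, A., Madarasi, P., & Takács, T. (2025). Prefix-bounded matrices. arXiv:2505.10739.

Brucker, P., Qu, R., & Burke, E. K. (2011). Personnel scheduling: Models and complexity. *European Journal of Operational Research, 210*(3), 467–473.

Constantino, A. A., Landa-Silva, D., de Melo, E. L., de Mendonça, C. F. X., Rizzato, D. B., & Romão, W. (2014). A heuristic algorithm based on multi-assignment procedures for nurse scheduling. *Annals of Operations Research, 218*. doi:10.1007/s10479-013-1357-9.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications* (pp. 69–87). Gordon and Breach.

Hoffman, A. J., & Kruskal, J. B. (1956). Integral boundary points of convex polyhedra. In *Linear inequalities and related systems* (pp. 223–246). Princeton University Press.

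Hoffman, A. J., & Markowitz, H. M. (1963). A note on shortest path, assignment, and transportation problems. *Naval Research Logistics Quarterly, 10*, 375–379.

Li, C., Smet, P., & De Causmaecker, P. (n.d.). Hierarchical constraints and their applications in staff scheduling problems. KU Leuven repository, https://lirias.kuleuven.be/retrieve/648142.

McNaughton, R. (1959). Scheduling with deadlines and loss functions. *Management Science, 6*(1), 1–12.

Nießen, F., & Paschmanns, P. (2024). The days on days off scheduling problem. arXiv:2410.23056.

Santhini, K. A., Ravi, R. R., & Nasre, M. (2026). Matchings under one-sided preferences with soft quotas. arXiv:2611.05037.

Smet, P., Brucker, P., De Causmaecker, P., & Vanden Berghe, G. (2016). Polynomially solvable personnel rostering problems. *European Journal of Operational Research, 249*(1), 67–75.

Tutte, W. T. (1954). A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics, 6*, 347–352.
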